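\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lema}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{remk}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{On Fast Rates in Multi-Task Learning: Optimal Bounds for Joint Model and Feature Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Joint model and feature learning fits $T$ linear tasks through a shared hyperplane and a shared feature map. Its known generalization bound is of order $m^{-1/2}$ with $m$ examples per task, however many tasks there are. This is also the rate of learning the tasks separately. In this paper, we prove a localized generalization bound for the method. The bound holds for every bounded Lipschitz loss, needs only second moments of the inputs, and contains neither the dimension nor a logarithm of $m$ or $T$. For the squared loss, on which the method is built, it gives the excess risk $m^{-2/3}+(mT)^{-1/2}$ when the outputs are bounded and the predictions are clipped. No assumption is made on the rank, the eigenvalue decay or the correctness of the model. A matching lower bound shows that this rate is minimax optimal, including its dependence on both norm constraints. When the tasks are numerous, we also determine the minimax rate for every summable covariance spectrum.
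\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{earning} related tasks together should take fewer examples per task than learning them one at a time. Two common ways to relate tasks are to keep their parameters near a common vector \cite{EP04} and to let them use a few common features \cite{AEP08}. Li, Tian, Liu and Tao \cite{Li18} combined the two in one least squares method, with a parameter $\beta$ for the shared hyperplane and a parameter $\gamma$ for the shared features.

Their main theorem \cite[Theorem 2]{Li18} concerns $T$ tasks with $m$ examples each, inputs of norm at most $r$, and a $c$-Lipschitz loss bounded by $B$. With probability at least $1-\delta$, it bounds the difference between the average risk and the average training error by
\begin{equation}\label{eq:old}
\frac{2cr}{\sqrt{\gamma m}}+\frac{2cr}{\sqrt{\beta mT}}+3B\sqrt{\frac{\ln(2/\delta)}{2mT}}.
\end{equation}
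The first term is the cost of the feature learning part, and it does not decrease with $T$. The sharper analyses of trace norm regularization reduce its coefficient for well spread inputs \cite{MP13}, or reach the single-task fast rate under eigenvalue decay \cite{You18}. In the worst case, they also leave the order $m^{-1/2}$ unchanged.

We show that sharing features improves the exponent of $m$. Our main theorem is a localized form of (\ref{eq:old}). For the squared loss, with outputs and clipped predictions in $[-Y,Y]$, it yields an excess risk bound in which the first term of (\ref{eq:old}) is replaced by a constant times
\begin{equation}\label{eq:new}
\left(\frac{Y^2r}{\sqrt{\gamma}\,m}\right)^{2/3}+\frac{Yr}{\sqrt{\gamma mT}},
\end{equation}
provided that $m\ge\gamma Y^2/r^2$. The inputs need only satisfy $\E\|x\|_2^2\le r^2$. If the model is correct, the same improvement holds for the difference between risk and training error. No method can improve on (\ref{eq:new}) when it is below the trivial bound $Y^2$. If the covariance eigenvalues decay as $j^{-\alpha}$ and the tasks are numerous, the rate improves from $m^{-\alpha/(\alpha+1)}$ to $m^{-(\alpha+1)/(\alpha+2)}$, which is again optimal.

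Section \ref{sec:related} reviews earlier bounds and the origins of our tools. Section \ref{sec:model} describes the method. Section \ref{sec:theory} states the upper and lower bounds, and Section \ref{sec:conclusion} concludes. The proofs are in the appendices.

\section{Related work}\label{sec:related}

The feature learning method of Argyriou et al.\ \cite{AEP08} is equivalent to trace norm regularization. For inputs in the unit ball and the trace norm ball of radius $b\sqrt T$, Maurer and Pontil \cite{MP13} proved an excess risk bound whose complexity term has the order
\[
cb\left(\sqrt{\|C\|_{\op}/m}+\sqrt{\ln(emT)/(mT)}\right),
\]
where $C$ is the average uncentered covariance. Mohammadigohari \cite{Moh26} recently applied the underlying duality to composed predictors. Yousefi et al.\ \cite{You18} developed local Rademacher complexities for multi-task learning, and their work is the closest to ours. For bounded predictors and eigenvalues of order $j^{-\alpha}$ with $\alpha>1$, their Schatten norm bounds at the radius $b\sqrt T$ give the single-task rate $m^{-\alpha/(\alpha+1)}$. We follow them in separating the leading eigenspace of each task from its complement. Related splittings give distribution-free bounds for matrix completion with Lipschitz losses \cite{SSS14,Led21}. Those bounds decrease as the inverse square root of the sample size.

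Faster rates are known under stronger models. Boursier et al.\ \cite{Bou22} analysed trace norm regularization for an exactly low-rank parameter matrix and isotropic sub-Gaussian inputs. Cai et al.\ \cite{Cai26} obtained sharp rates for estimating an exactly shared subspace under well-conditioned or Gaussian designs. We make none of these assumptions. To our knowledge, the exponents $2/3$ and $(\alpha+1)/(\alpha+2)$ are new for trace norm multi-task learning, even without a shared hyperplane.

Our proof borrows several ideas. Localization by a negative quadratic term is taken from the offset complexity of Liang et al.\ \cite{LRS15}. Forster and Warmuth \cite{FW02} and Mourtada et al.\ \cite{MVZ21} used the exchangeability of leverage scores to study single-task regression with arbitrary inputs, and the latter proved a sharp oracle inequality for clipped least squares. Controlling an operator norm one column at a time goes back to the barrier method \cite{BSS12,SV13}. The version we need follows from the work of Marcus, Spielman and Srivastava on the Kadison--Singer problem \cite{MSS15}. Random walks with a restoring drift are used in discrepancy theory \cite{ALS21}. The new step is a comparison inequality (Lemma \ref{lem:task}), which replaces the whole sample of a task by one random vector confined to a prescribed ellipsoid.

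\section{Joint model and feature learning}\label{sec:model}

\subsection{Objective}

Task $t\in\{1,\dots,T\}$ has a distribution $P_t$ on $\R^d\times\R$, with expectation $\E_t$ and a finite second moment matrix $C_t=\E_t\,xx^\top$. We observe $m_t\ge1$ examples $(x_{ti},y_{ti})$ from $P_t$. All $N=\sum_tm_t$ examples are independent. The method of \cite{Li18} solves
\begin{equation}\label{eq:orig}
\min_{A,a_0,U}\ \sum_{t=1}^T\sum_{i=1}^{m_t}\left(y_{ti}-\ip{a_t+a_0}{U^\top x_{ti}}\right)^2+\frac{\gamma}{T}\|A\|_{2,1}^2+\beta\|a_0\|_2^2.
\end{equation}
Here $U$ is orthogonal, $A=[a_1,\dots,a_T]$, and $\|A\|_{2,1}$ is the sum of the Euclidean norms of the rows of $A$.

\subsection{Equivalent convex problem}

Put $W=UA=[w_1,\dots,w_T]$ and $w_0=Ua_0$. We identify a predictor with the pair $f=(W,w_0)$ and write $f_t(x)=\ip{w_t+w_0}{x}$. If $u_j$ are the columns of $U$, then $W=\sum_ju_j(u_j^\top W)$. Hence the trace norm satisfies $\|W\|_*\le\|U^\top W\|_{2,1}$, with equality when the $u_j$ are left singular vectors of $W$. As in \cite{AEP08,Li18}, problem (\ref{eq:orig}) is therefore equivalent to a convex problem:
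\begin{equation}\label{eq:pen}
\min_f\ N\hat R_2(f)+\Omega(f),\qquad \Omega(f)=\frac\gamma T\|W\|_*^2+\beta\|w_0\|_2^2,
\end{equation}
where $\hat R_2(f)=N^{-1}\sum_{t,i}(y_{ti}-f_t(x_{ti}))^2$. Its constrained form is
\begin{equation}\label{eq:con}
\min_{f\in\cF}\hat R_2(f),\qquad \cF=\{f:\ \|W\|_*\le b\sqrt T,\ \|w_0\|_2\le b_0\}.
\end{equation}
The bound (\ref{eq:old}) is proved on the class $\cF$ with $b=\gamma^{-1/2}$ and $b_0=\beta^{-1/2}$. We analyse both (\ref{eq:pen}) and (\ref{eq:con}). Solutions are assumed to be chosen measurably.

For a loss $l$, define
\[
R(f)=\frac1N\sum_tm_t\E_t\,l(y,f_t(x)),\qquad
\hat R(f)=\frac1N\sum_{t,i}l(y_{ti},f_t(x_{ti})),\qquad
\Delta(f)=R(f)-\hat R(f).
\]
Thus $\Delta$ is the quantity bounded by (\ref{eq:old}). We write $R_2$ for the risk under the squared loss, and $\|f\|_N^2=N^{-1}\sum_{t,i}f_t(x_{ti})^2$. The letter $K$ denotes a universal constant that may change between occurrences, and $\asymp$ denotes equality up to universal constant factors.

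\section{Theoretical Analysis}\label{sec:theory}

\subsection{A localized generalization bound}

Our bound sets aside $k$ directions in each task and measures the second moments that remain.

\begin{defn}\label{def:res}
Let $k\ge1$ be an integer, and let $\Pi_1,\dots,\Pi_T$ be deterministic orthogonal projections whose kernels have dimension at most $k$. Put
\[
\Sigma_t=m_t\Pi_tC_t\Pi_t,\qquad
\nu=\Big\|\sum_t\Sigma_t\Big\|_{\op}+\max_t\tr\Sigma_t,\qquad
\tau=\sum_t\tr\Sigma_t.
\]
\end{defn}

The projections appear only in the analysis, and the method does not need to know them.

\begin{theorem}\label{thm:main}
Let $l$ take values in $[0,B]$ and be $c$-Lipschitz in its second argument. Fix a predictor $f^*$, numbers $\eta,\gamma,\beta>0$, and $k,\Pi_1,\dots,\Pi_T$ as in Definition \ref{def:res}. Let $\delta\in(0,1)$ and $L=\ln(e/\delta)$. With probability at least $1-\delta$,
\begin{equation}\label{eq:main}
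\sup_f\left\{\Delta(f)-\Delta(f^*)-\eta\|f-f^*\|_N^2-\frac{\Omega(f-f^*)}N\right\}
\le\frac KN\left[\Big(B+\frac{c^2}\eta\Big)k(T+L)+c^2\Big(\frac{T\nu}\gamma+\frac{\tau L}\beta\Big)\right],
\end{equation}
where the supremum is over all predictors. The expectation of the left side is at most the right side with $L=1$.
\end{theorem}

\begin{remk}\normalfont
Suppose that $m_t=m$ and all $C_t$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Removing the $k$ leading eigenvectors gives $\nu/N\le\lambda_{k+1}+T^{-1}\sum_{j>k}\lambda_j$. A single task pays for the sum of the remaining eigenvalues. With many tasks, only the largest of them matters. This difference produces the new exponents.
\end{remk}

Theorem \ref{thm:main} is proved in Appendix \ref{app:main}.

\subsection{Fast rates for the squared loss}

From now on, $|y|\le Y$ almost surely. The method is trained with the ordinary squared loss, and its predictions are clipped to $[-Y,Y]$. Accordingly, $R$ and $\Delta$ refer to
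\begin{equation}\label{eq:clip}
l(y,u)=\big(y-\max\{-Y,\min\{Y,u\}\}\big)^2.
\end{equation}
This loss has $B=4Y^2$ and $c=4Y$, so both (\ref{eq:old}) and Theorem \ref{thm:main} apply to it.

For equal sample sizes $m_t=m$, we consider two families of tuples $(P_1,\dots,P_T)$, each with its own rate $\rho$. The family $\cP_r$ requires only that $\E_t\|x\|_2^2\le r^2$ for all $t$. Its rate is
\begin{equation}\label{eq:rhor}
\rho=\frac{Y^2}m+\left(\frac{Y^2br}m\right)^{2/3}+\frac{Y(b+b_0)r}{\sqrt{mT}}.
\end{equation}
For a nonincreasing summable sequence $(\lambda_j)$, the family $\cP_\lambda$ requires that the $j$-th largest eigenvalue of each $C_t$ be at most $\lambda_j$, for every $j$. The eigenvectors may differ between tasks. With $\bar\lambda_k=\sum_{j>k}\lambda_j$, its rate is
\begin{equation}\label{eq:rhol}
\rho=\min_{k\ge1}\left\{\frac{Y^2k}m+Yb\sqrt{\frac{\lambda_{k+1}}m}+Y(b+b_0)\sqrt{\frac{\bar\lambda_k}{mT}}\right\}.
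\end{equation}

\begin{theorem}\label{thm:fast}
Let $|y|\le Y$ and let $l$ be given by (\ref{eq:clip}).

(a) For any sample sizes, any $\gamma,\beta>0$ and any choice in Definition \ref{def:res}, a solution $\hat f$ of (\ref{eq:pen}) satisfies
\[
\E R(\hat f)\le\inf_f\left\{R_2(f)+\frac{2\Omega(f)}N\right\}+\frac{KY^2}N\left(kT+\frac{T\nu}\gamma+\frac\tau\beta\right).
\]

(b) Let $m_t=m$ and let the distributions belong to $\cP_r$ or $\cP_\lambda$. A solution $\hat f$ of (\ref{eq:con}) satisfies
\[
\E R(\hat f)\le\min_{f\in\cF}R_2(f)+K\rho.
\]
So does a solution of (\ref{eq:pen}), for suitable $\gamma,\beta$ depending only on $m,T,Y,b,b_0$ and the family.

(c) In the setting of (b), suppose also that some minimizer $f^*$ of $R$ over $\cF$ satisfies $|f_t^*(x)|\le Y$ almost surely for every $t$. This holds, for example, if the regression functions form an element of $\cF$. Let $\delta\in(0,1)$ and $L=\ln(e/\delta)$, and let $\rho_\delta$ be $1+L/T$ times the value of $\rho$ with $b_0\sqrt L$ in place of $b_0$. With probability at least $1-\delta$, every solution $\hat f$ of (\ref{eq:con}) satisfies
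\[
R(\hat f)-R(f^*)\le K\rho_\delta,\qquad
\Delta(\hat f)\le K\rho_\delta+KY^2\sqrt{\frac L{mT}}.
\]
\end{theorem}

\begin{remk}\normalfont
Let $b=\gamma^{-1/2}$ and $s=mb^2r^2/Y^2\ge1$. In units of $Y^2/m$, the first term of (\ref{eq:old}) has order $s^{1/2}$. The corresponding terms of (\ref{eq:rhor}) have order $s^{1/3}+(s/T)^{1/2}$. The gain is a factor of order $\min\{s^{1/6},\sqrt T\}$. With enough tasks, the number of examples per task needed for excess risk $\epsilon$ falls from order $\epsilon^{-2}$ to order $\epsilon^{-3/2}$.
\end{remk}

Parts (a) and (b) allow any relation between inputs and outputs. The extra condition in (c) reflects a known feature of clipped least squares: without such a condition, it can fail with constant probability even for one task \cite{MVZ21}. Theorem \ref{thm:fast} is proved in Appendix \ref{app:fast}.

\subsection{Optimality}

For a family $\cP$, define the minimax excess risk
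\[
\cE(\cP)=\sup_{d\ge1}\ \inf_{\hat g}\ \sup_{(P_t)\in\cP}\left\{\E R_2(\hat g)-\min_{f\in\cF}R_2(f)\right\}.
\]
The infimum is over all learning methods $\hat g=(\hat g_1,\dots,\hat g_T)$, whose outputs need not be linear.

\begin{theorem}\label{thm:lower}
Let $m_t=m$.

(a) If $mb^2r^2\ge Y^2$, then for all $T$ and $b_0$,
\[
\cE(\cP_r)\asymp\min\left\{Y^2,\ \left(\frac{Y^2br}m\right)^{2/3}+\frac{Y(b+b_0)r}{\sqrt{mT}}\right\}.
\]
The lower bound holds even if $\|x\|_2=r$ and the regression functions form an element of $\cF$.

(b) If $mb^2\lambda_1\ge Y^2$, put
\[
k_*=\max\{k\ge1:\ Y^2k\min(k,T)\le mb^2\lambda_k\},\qquad
\Gamma=\frac{m(b+b_0)^2\bar\lambda_{k_*}}{Y^2Tk_*^2}.
\]
Then
\[
\frac{Y^2}{16}\min\Big\{1,\frac{k_*}m\Big\}\le\cE(\cP_\lambda)\le K(1+\sqrt\Gamma)\,Y^2\min\Big\{1,\frac{k_*}m\Big\}.
\]
For every spectrum, $\Gamma\le1$ once $T\ge m(b+b_0)^2\bar\lambda_0/Y^2$. If $\bar\lambda_k\le\Gamma_0k\lambda_{k+1}$ for all $k\ge1$, then $\Gamma\le2\Gamma_0(1+b_0/b)^2$ for every $T$.

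In both parts, the clipped solution of (\ref{eq:con}) attains the upper bound.
\end{theorem}

\begin{remk}\normalfont
Let $\lambda_j=j^{-\alpha}$ with $\alpha>1$, and let $Y=b=b_0=1$. For all $m$ and $T$, the minimax excess risk is
\[
m^{-\frac{\alpha+1}{\alpha+2}}+T^{-\frac1{\alpha+1}}\,m^{-\frac\alpha{\alpha+1}}
\]
up to factors depending only on $\alpha$. This is of smaller order than $m^{-\alpha/(\alpha+1)}$ whenever $m$ and $T$ both tend to infinity.
\end{remk}

\begin{remk}\normalfont
The gain requires sharing data between tasks. A matrix with $T$ columns equal to $w$ has trace norm $\sqrt T\|w\|_2$. Hence part (a) with $T=1$ shows that any single-task method, applied to each task separately, has worst-case excess risk at least of order $\min\{Y^2,Ybr/\sqrt m\}$ on $\cP_r$, for every number of tasks.
\end{remk}

Theorem \ref{thm:lower} is proved in Appendix \ref{app:lower}.

\section{Conclusions and future work}\label{sec:conclusion}

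We have proved a localized generalization bound for joint model and feature learning that uses only second moments of the inputs. It shows that the least squares method of \cite{Li18}, with clipped predictions, attains the minimax rate $m^{-2/3}+(mT)^{-1/2}$. The method is therefore polynomially faster than separate learning in the worst case.

The faster rates use the curvature of the squared loss, and we do not claim them for all Lipschitz losses. Our constants are large and have not been optimized. It remains to determine the minimax rate for every spectrum when $\Gamma$ is large, and to make the bounds adapt to small noise.

\appendices

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We first state three known tools. The first is the one-coordinate step of the contraction principle.

\begin{theorem}[{\cite[proof of Theorem 4.12]{LT91}}]\label{thm:contr}
Let $\varphi:\R\to\R$ be $1$-Lipschitz with $\varphi(0)=0$, let $\mathcal S\subset\R^2$ be finite, and let $\sigma$ be a uniform sign. For every convex increasing function $\Phi$,
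\[
\E\,\Phi\Big(\max_{(s_1,s_2)\in\mathcal S}\{s_1+\sigma\varphi(s_2)\}\Big)\le\E\,\Phi\Big(\max_{(s_1,s_2)\in\mathcal S}\{s_1+\sigma s_2\}\Big).
\]
\end{theorem}

\begin{theorem}[{\cite[Theorem 3.5]{Pin94}}]\label{thm:pin}
Let $v_1,\dots,v_T$ be martingale differences in $\R^d$ with $\|v_t\|_2\le r_t$ almost surely, for constants $r_t$. Then $\Pr\{\|\sum_tv_t\|_2\ge u\}\le2\exp(-u^2/(2\sum_tr_t^2))$ for all $u>0$.
\end{theorem}

The mixed characteristic polynomial of $d\times d$ matrices $X_1,\dots,X_n$ is
\[
\mu[X_1,\dots,X_n](u)=\prod_{i=1}^n(1-\partial_{z_i})\det\Big(uI+\sum_iz_iX_i\Big)\Big|_{z=0}.
\]
By this definition, it is affine in each $X_i$ and monic of degree $d$, and its roots sum to $\sum_i\tr X_i$.

\begin{theorem}[{\cite[Theorem 4.1, Corollary 4.4 and Theorem 5.1]{MSS15}}]\label{thm:mss}
Let $X_1,\dots,X_n\succeq0$. Then $\mu[X_1,\dots,X_n]$ has only real roots. If every $X_i$ has rank at most one, it equals $\det(uI-\sum_iX_i)$. If $\sum_iX_i=I$ and $\tr X_i\le\epsilon$ for all $i$, its largest root is at most $(1+\sqrt\epsilon)^2$.
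\end{theorem}

The proof has four lemmas. Lemma \ref{lem:ell} assigns an ellipsoid to each task in turn, so that any vectors chosen from these ellipsoids form a matrix of small operator norm. Lemmas \ref{lem:lev} and \ref{lem:walk} prepare Lemma \ref{lem:task}, which replaces a task by a vector in its ellipsoid.

\begin{lema}\label{lem:ell}
Let $\Sigma_1,\dots,\Sigma_T\succ0$ and $\nu=\|\sum_t\Sigma_t\|_{\op}+\max_t\tr\Sigma_t$. There are matrices $Q_t\succ0$ with $\tr(Q_t\Sigma_t)<1$ that have the following properties. Each $Q_t$ is a measurable function of vectors $v_1,\dots,v_{t-1}$, defined whenever $v_j^\top Q_jv_j<1$ for all $j<t$. If $v_t^\top Q_tv_t<1$ for all $t\le T$, then $\|\sum_tv_tv_t^\top\|_{\op}\le3\nu$.
\end{lema}

\begin{proof}
By scaling, assume $\|\sum_t\Sigma_t\|_{\op}=1$. Let $\epsilon=\max_t\tr\Sigma_t$ and $u=3\nu=3(1+\epsilon)$. Write $I-\sum_t\Sigma_t$ as a finite sum of positive semidefinite rank-one matrices $D_j$, each of trace at most $\epsilon$. At step $t$, put
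\[
p_X=\mu[v_1v_1^\top,\dots,v_{t-1}v_{t-1}^\top,X,\Sigma_{t+1},\dots,\Sigma_T,D_1,D_2,\dots].
\]
We maintain the property that all roots of $p_{\Sigma_t}$ are less than $u$. For $t=1$, it follows from Theorem \ref{thm:mss}.

The set $\mathcal X=\{X\succeq0:p_X(u)>0\}$ is convex and contains $\Sigma_t$. The largest root of $p_X$ is continuous in $X$ and never equals $u$ on $\mathcal X$. It is therefore less than $u$ throughout $\mathcal X$.

Write $p_X(u)=p_0(u)-\tr(MX)$ with $M$ symmetric. Suppose that $v^\top Mv\le0$ for some $v\ne0$. Then $\Sigma_t+svv^\top\in\mathcal X$ for all $s\ge0$. This is impossible, because the sum of the roots tends to infinity with $s$. Thus $M\succ0$, and $p_0(u)>\tr(M\Sigma_t)>0$.

Set $Q_t=M/p_0(u)$, which is a rational function of the earlier vectors. Then $\tr(Q_t\Sigma_t)<1$. If $v_t^\top Q_tv_t<1$, then $v_tv_t^\top\in\mathcal X$, so the property passes to the next step. After step $T$ all matrices have rank at most one, and Theorem \ref{thm:mss} gives $\sum_tv_tv_t^\top+\sum_jD_j\prec uI$.
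\end{proof}

\begin{lema}\label{lem:lev}
Let $x,x_1,\dots,x_n$ be i.i.d.\ vectors. Let $Q\succ0$, and let $\Pi$ be an orthogonal projection whose kernel has dimension at most $k$, where $k\ge1$. Suppose that $n\E\,x^\top\Pi Q\Pi x\le1$. For an integer $q\ge1$, put
\[
M_q=\sum_{i=1}^nx_ix_i^\top+(qkQ)^{-1},\qquad
\Lambda_q=n\,\E_x\min\{1,x^\top M_q^{-1}x\}.
\]
Then $\Pr\{\Lambda_q>8qk\}\le2^{-q}$.
\end{lema}

\begin{proof}
Let $p=\lfloor n/q\rfloor$. Let $X$ have $p+1$ independent columns distributed as $x$, and let $Z=(qkQ)^{1/2}X$ have columns $z_i$. Put $\pi_i=z_i^\top(I+\sum_{j\ne i}z_jz_j^\top)^{-1}z_i$. The Sherman--Morrison formula gives
\[
\frac12\sum_i\min\{1,\pi_i\}\le\sum_i\frac{\pi_i}{1+\pi_i}=\tr\big(ZZ^\top(I+ZZ^\top)^{-1}\big)\le k+\sum_{j>k}s_j(Z)^2,
\]
where $s_j(Z)$ are the singular values in decreasing order. The matrix $(qkQ)^{1/2}(I-\Pi)X$ has rank at most $k$. By the Eckart--Young theorem, the last sum is at most $\|(qkQ)^{1/2}\Pi X\|_F^2$, whose mean is at most $(p+1)qk/n$. The $\pi_i$ have the same distribution and $p+1>n/q$, so
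\[
n\,\E\min\{1,\pi_1\}\le\frac{2nk}{p+1}+2qk\le4qk.
\]
Thus, if the sum in $M_q$ is restricted to a block of $p$ indices, the resulting value of $\Lambda_q$ has mean at most $4qk$. By Markov's inequality, it exceeds $8qk$ with probability at most $1/2$. Choose $q$ disjoint blocks, which are empty if $p=0$. Their values are independent. Each is at least $\Lambda_q$, because removing terms from $M_q$ increases its inverse. The claim follows.
\end{proof}

The next lemma keeps a signed sum inside a ball with probability one. It omits some terms and adds a drift formed from a second sample.

\begin{lema}\label{lem:walk}
Let $(\cdot,\cdot)$ be any inner product on $\R^d$, with norm $\|\cdot\|$. Let $x_i,x_i'$, $1\le i\le n$, be independent copies of $x$, and let $\sigma_i$ be independent uniform signs. Suppose that $n\E\min\{1,\|x\|^2\}\le\Lambda$, where $\Lambda\ge1$. There are $\omega_i\in\{0,1\}$ and $\kappa_i\in[-1,1]$, depending only on $(\sigma_j)_{j<i}$ and $(x_j,x_j')_{j\le i}$, such that
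\[
G=\sum_{i=1}^n(\sigma_i\omega_ix_i-\kappa_ix_i'),\qquad J_0=\sum_{i=1}^n(1-\omega_i+\kappa_i^2)
\]
satisfy $\|G\|^2\le48\Lambda$ and $\E e^{J_0/1024}\le e^\Lambda$. Reversing all the signs $\sigma_i$ changes $G$ to $-G$.
\end{lema}

\begin{proof}
Put $\varepsilon=\Lambda/n$ and $\theta=1/64$. We first assume that $\E\|x\|^2\le\varepsilon$.

\emph{Construction.} Let $G_i$ be the $i$-th partial sum of $G$, and let $V_i=24(n+i)\varepsilon-\|G_i\|^2$. We maintain $V_i\ge24\varepsilon$, which holds for $i=0$. At step $i$, write $V=V_{i-1}$ and $\zeta(x)=\|x\|^2/V$. If $\zeta(x)\le\theta$, let $\xi(x)$ be $(G_{i-1},x)/V$ clipped to $[-\theta,\theta]$. Otherwise let $\xi(x)=0$. Define
\[
\omega_i=\mathbf 1\{\zeta(x_i)\le\theta,\ |\xi(x_i)|<\theta\},\qquad \kappa_i=\xi(x_i')/\theta.
\]
By induction, reversing all signs preserves $V_i$ and $\omega_i$ and reverses $\kappa_i$ and $G_i$.

We have $\omega_i(G_{i-1},x_i)/V=\omega_i\xi(x_i)$ and $\kappa_i(G_{i-1},x_i')/V\ge\theta\kappa_i^2$. Expanding $\|G_i\|^2$ therefore gives
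\[
\frac{V_i}V\ge1+u+\frac{24\varepsilon}V,\qquad
u=-2\sigma_i\omega_i\xi(x_i)+2\theta\kappa_i^2-2\omega_i\zeta(x_i)-2\kappa_i^2\zeta(x_i').
\]
Since $|u|\le6\theta<1/10$, we obtain $V_i\ge V/2+24\varepsilon$. The invariant is preserved, and $V_n>0$ gives $\|G\|^2\le48\Lambda$.

\emph{Cost.} In this paragraph, expectations are conditional on the first $i-1$ steps. Let $p=\E\kappa_i^2$. Then $\E\xi(x_i)^2=\theta^2p$, because $x_i$ and $x_i'$ have the same distribution. Also $\E\zeta(x)\le\varepsilon/V$. Hence
\[
\E u\ge2\theta p-\frac{4\varepsilon}V,\qquad
2\E u^2\le32\,\E\big[\xi(x_i)^2+\theta^2\kappa_i^2+\theta\zeta(x_i)+\theta\zeta(x_i')\big]\le\theta p+\frac\varepsilon V.
\]
For $|u|\le1/10$ and $0\le s\le1$,
\[
\frac1{1+u+s}=\frac1{1+u}-\frac s{(1+u)(1+u+s)}\le1-u+2u^2-\frac s4.
\]
Taking $s=24\varepsilon/V$ yields $\E[V/V_i]\le1-\theta p-\varepsilon/V$. The cost $j_i=1-\omega_i+\kappa_i^2$ of the step lies in $[0,2]$. By Markov's inequality,
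\[
\E j_i\le\Pr\{\zeta(x_i)>\theta\}+\Pr\{|\xi(x_i)|=\theta\}+p\le\frac{64\varepsilon}V+2p\le128\Big(\theta p+\frac\varepsilon V\Big).
\]
Since $V/V_i\le2$ and $e^{j_i/512}\le1+j_i/256$, it follows that
\[
\E\big[e^{j_i/512}\,V/V_i\big]\le\E[V/V_i]+\E j_i/128\le1.
\]

Thus $V_i^{-1}\exp((j_1+\dots+j_i)/512)$ is a supermartingale. As $V_n\le48\Lambda=2V_0$, we conclude that $\E e^{J_0/512}\le2$.

\emph{General case.} Run the construction after replacing every vector of norm greater than one by zero. The truncated vectors have second moment at most $\varepsilon$, and $\kappa_i=0$ whenever $\|x_i'\|>1$. Then reset $\omega_i=0$ whenever $\|x_i\|>1$, so that the formula for $G$ holds with the original vectors. This increases $J_0$ by at most a binomial variable $J'$ of mean at most $\Lambda$, for which $\E e^{J'/512}\le e^\Lambda$. By the Cauchy--Schwarz inequality, the new cost satisfies $\E e^{J_0/1024}\le(2e^\Lambda)^{1/2}\le e^\Lambda$.
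\end{proof}

\begin{defn}
For random functions $H,H'$ on $\R^d$, write $H\sqsubseteq H'$ if
\[
\E\max_{w\in\mathcal W}e^{s(\Psi(w)+H(w))}\le\E\max_{w\in\mathcal W}e^{s(\Psi(w)+H'(w))}
\]
for every $s>0$, every finite $\mathcal W\subset\R^d$ and every deterministic $\Psi:\mathcal W\to\R$.
\end{defn}

This relation is transitive, and it holds if $H\le H'$ pointwise.

\begin{lema}\label{lem:task}
Let $z_i=(x_i,y_i)$, $1\le i\le m$, be independent copies of $z=(x,y)$. Let $\phi_w(z)=\varphi(\ip wx,z)$, where $\varphi$ is $1$-Lipschitz in its first argument, $\varphi(0,z)=0$ and $|\varphi|\le B$. For $\eta>0$, put
\[
H(w)=\sum_{i=1}^m\left[\E\phi_w(z)-\phi_w(z_i)-\eta\ip w{x_i}^2\right].
\]
Let $Q\succ0$, and let $\Pi$ be an orthogonal projection whose kernel has dimension at most $k$, where $k\ge1$. If $m\E\,x^\top\Pi Q\Pi x\le1$, then there are a random vector $v$ and a random variable $J\ge0$ such that
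\[
\E v=0,\qquad v^\top Qv<\tfrac12\ \text{almost surely},\qquad\E e^{J/(2^{16}k)}\le2,
\]
and
\[
H(w)\sqsubseteq168\ip wv+288(B+1/\eta)J.
\]
\end{lema}

\begin{proof}
Each term of $H$ is at most $2B$. If $m\le2$, take $v=0$ and $J=1$. Assume now that $n=\lfloor m/3\rfloor\ge1$.

\emph{Step 1: decoupling.} Choose three disjoint groups $I_1,I_2,I_3$ of $n$ indices, and put
\[
H_j(w)=\sum_{i\in I_j}[\E\phi_w(z)-\phi_w(z_i)]-\frac\eta2\sum_{j'\ne j}\sum_{i\in I_{j'}}\ip w{x_i}^2.
\]
Then $H\le4B+H_1+H_2+H_3$. The $H_j$ have the same distribution, and the maximum in the definition of $\sqsubseteq$ is convex in $H$. Hence $H\sqsubseteq4B+3H_1$. Condition on the last two groups and symmetrize the first with an independent copy. Denoting the inputs of the three groups by $x_i$, $x_i'$ and $x_i''$, we obtain
\begin{equation}\label{eq:dec}
H(w)\sqsubseteq4B+6\left\{\sum_{i=1}^n\Big[\sigma_i\phi_w(z_i)-\frac\eta4\ip w{x_i'}^2\Big]-\frac\eta4w^\top Sw\right\},\qquad S=\sum_{i=1}^nx_i''(x_i'')^\top,
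\end{equation}
with independent uniform signs $\sigma_i$.

\emph{Step 2: choice of a norm.} Apply Lemma \ref{lem:lev} to the vectors $x_i''$. Let $q$ be the first positive integer with $\Lambda_q\le8qk$. Then $\Pr\{q>j\}\le2^{-j}$ for all $j$. Put $M=S+(qkQ)^{-1}$ and $\Lambda=8qk$. Conditionally on the $x_i''$, apply Lemma \ref{lem:walk} with the squared norm $x^\top M^{-1}x$. This gives $\omega_i$, $\kappa_i$, $G$ and $J_0$.

\emph{Step 3: contraction in forward order.} For $i=1,\dots,n$ in this order, replace the $i$-th bracket in (\ref{eq:dec}) by
\[
\ip w{\sigma_i\omega_ix_i-\kappa_ix_i'}+(B+1/\eta)(1-\omega_i+\kappa_i^2).
\]
To justify the $i$-th replacement, condition on all examples and on all signs except $\sigma_i$. This fixes $\omega_i$, $\kappa_i$ and the brackets already replaced. It also fixes the later brackets, because they still have their original form. If $\omega_i=1$, Theorem \ref{thm:contr} replaces $\sigma_i\phi_w(z_i)$ by $\sigma_i\ip w{x_i}$. If $\omega_i=0$, we use $\sigma_i\phi_w(z_i)\le B$. In both cases,
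\[
-\frac\eta4\ip w{x_i'}^2\le-\kappa_i\ip w{x_i'}+\frac{\kappa_i^2}\eta.
\]
After $n$ replacements,
\begin{equation}\label{eq:lin}
H(w)\sqsubseteq4B+6\left\{\ip wG-\frac\eta4w^\top Sw+(B+1/\eta)J_0\right\}.
\end{equation}

\emph{Step 4: the vector $v$.} Let $g=M^{-1}G$ and $v=(qkQ)^{-1}g/28$. Then $G=Sg+28v$, and
\[
g^\top Sg+784\,qk\,v^\top Qv=G^\top M^{-1}G\le48\Lambda=384\,qk.
\]
Consequently $v^\top Qv<1/2$. Completing the square gives
\[
\ip w{Sg}-\frac\eta4w^\top Sw\le\frac{g^\top Sg}\eta\le\frac{48\Lambda}\eta.
\]
Substitution in (\ref{eq:lin}) proves the comparison with $J=J_0+\Lambda$. The vector $v$ is bounded and is reversed when all signs are reversed, so $\E v=0$.

Finally, the conditional mean of $e^{J/1024}$ given the $x_i''$ is at most $e^{2\Lambda}=e^{16qk}$. Jensen's inequality with the power $1/(64k)$ and the tail bound on $q$ give
\[
\E e^{J/(2^{16}k)}\le\E e^{q/4}\le\sum_{j\ge1}2^{-j}e^{j/4}<2.\qedhere
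\]
\end{proof}

The pair $(v,J)$ constructed above is a measurable function of $Q$, the examples and the signs. It does not depend on $s$, $\mathcal W$ or $\Psi$. We may therefore apply the lemma conditionally, with random $Q$ and $\Psi$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Dividing $l,B,\eta,\gamma,\beta$ by $c$, we may assume $c=1$. Add a positive multiple of $I$ to each $\Sigma_t$, so small that the right side of (\ref{eq:main}) at most doubles. Then $\Sigma_t\succ0$ and $\Sigma_t\succeq m_t\Pi_tC_t\Pi_t$.

Let $H_t$ be the function of Lemma \ref{lem:task} for task $t$ and
\[
\varphi(u,z)=l(y,f_t^*(x)+u)-l(y,f_t^*(x)).
\]
Writing $h=f-f^*=(W,w_0)$, the left side of (\ref{eq:main}) is $F/N$, where
\[
F=\sup_h\Big\{\sum_tH_t(w_t+w_0)-\Omega(h)\Big\}.
\]

We construct pairs $(v_t,J_t)$ in order, using fresh randomness for each. Given the earlier pairs, let $Q_t$ be the matrix of Lemma \ref{lem:ell}. Draw $(v_t,J_t)$ by Lemma \ref{lem:task} for task $t$, with $\Pi=\Pi_t$ and
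\[
Q=\frac12\Big(Q_t+\frac I{\tr\Sigma_t}\Big).
\]
This is allowed because $\tr(Q\Sigma_t)\le1$. We obtain $v_t^\top Q_tv_t<1$, so the construction continues, and also $\|v_t\|_2^2\le\tr\Sigma_t$.

Restrict $h$ to a finite set, and fix $s>0$. In $\E e^{sF}$, replace $H_t(w)$ by $168\ip w{v_t}+288(B+1/\eta)J_t$, for $t=1,\dots,T$ in this order. At step $t$, condition on the earlier pairs and on the samples of the later tasks. Let $\Psi(w)$ be the maximum of the sum of all other terms over those $h$ with $w_t+w_0=w$. Lemma \ref{lem:task} then shows that the replacement does not decrease the expectation.

By Lemma \ref{lem:ell}, the matrix $[v_1,\dots,v_T]$ has operator norm at most $\sqrt{3\nu}$. The duality between the trace norm and the operator norm gives, for every $h$,
\[
168\sum_t\ip{w_t+w_0}{v_t}-\Omega(h)\le84^2\Big(\frac{3T\nu}\gamma+\frac1\beta\Big\|\sum_tv_t\Big\|_2^2\Big).
\]
The expression defining $F$ is continuous in $h$. Letting the finite set increase to a countable dense set, monotone convergence yields $\E e^{sF}\le\E e^{s(F_0+F_1+F_2)}$, where
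\[
F_0=\frac{3\cdot84^2\,T\nu}\gamma,\qquad F_1=288(B+1/\eta)\sum_tJ_t,\qquad F_2=\frac{84^2}\beta\Big\|\sum_tv_t\Big\|_2^2.
\]

Put $s_1=288\cdot2^{16}(B+1/\eta)k$ and $s_2=4\cdot84^2\tau/\beta$. Successive conditioning gives $\E e^{F_1/s_1}\le2^T$. The $v_t$ are martingale differences, so Theorem \ref{thm:pin} gives $\Pr\{F_2\ge us_2\}\le2e^{-2u}$, and hence $\E e^{F_2/s_2}\le3$. With $s=1/(s_1+s_2)$, H\"older's inequality yields
\[
\frac1s\ln\E e^{sF}\le F_0+s_1T\ln2+s_2\ln3.
\]
By Jensen's inequality, the right side bounds $\E F$. By Markov's inequality, $F$ exceeds it by more than $(s_1+s_2)\ln(1/\delta)$ with probability at most $\delta$. Both assertions follow.
\end{proof}

\section{Proof of Theorem \ref{thm:fast}}\label{app:fast}

Clipping cannot increase the squared error, so $\hat R\le\hat R_2$. We also use the following form of strong convexity. Let $\hat f$ minimize $\hat R_2+\Theta$ on a convex set, where $\Theta$ is convex. Let $f^*$ belong to the set, and put $h=\hat f-f^*$. The function
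\[
s\mapsto(\hat R_2+\Theta)(\hat f-sh)-s^2\|h\|_N^2
\]
is convex on $[0,1]$ and has a nonnegative right derivative at zero. Comparing its values at $0$ and $1$ gives
\begin{equation}\label{eq:sc}
\hat R(\hat f)+\Theta(\hat f)+\|h\|_N^2\le\hat R_2(f^*)+\Theta(f^*).
\end{equation}

\emph{Part (a).} Take $\Theta=\Omega/N$ and any fixed $f^*$. Since $\Omega(h)/2\le\Omega(\hat f)+\Omega(f^*)$, inequality (\ref{eq:sc}) implies
\[
R(\hat f)\le\hat R_2(f^*)+\frac{2\Omega(f^*)}N+\Delta(f^*)+\left[\Delta(\hat f)-\Delta(f^*)-\|h\|_N^2-\frac{\Omega(h)}{2N}\right].
\]
We have $\E\hat R_2(f^*)=R_2(f^*)$ and $\E\Delta(f^*)=0$. Theorem \ref{thm:main}, with $\eta=1$ and parameters $\gamma/2$ and $\beta/2$, bounds the mean of the bracket as required.

\emph{Part (b).} Take $\Theta=0$ and let $f^*$ minimize $R_2$ on $\cF$. Now $\gamma$ and $\beta$ are free parameters, and $\Omega(h)\le4\gamma b^2+4\beta b_0^2$. Inequality (\ref{eq:sc}) and Theorem \ref{thm:main} with $\eta=1$ give
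\begin{equation}\label{eq:tune}
\E R(\hat f)-R_2(f^*)\le\frac KN\left[Y^2kT+\gamma b^2+\frac{Y^2T\nu}\gamma+\beta b_0^2+\frac{Y^2\tau}\beta\right].
\end{equation}
By part (a), the solution of (\ref{eq:pen}) satisfies the same inequality.

Let $\Pi_t$ remove $k$ leading eigenvectors of $C_t$, with $\Pi_t=0$ if $k\ge d$. On $\cP_\lambda$, we have $\nu\le N\lambda_{k+1}+m\bar\lambda_k$ and $\tau\le N\bar\lambda_k$. Insert these bounds in (\ref{eq:tune}) and choose $\gamma,\beta$ to minimize it within a factor of two. The result is at most
\[
K\left[\frac{Y^2k}m+Yb\sqrt{\frac{\lambda_{k+1}}m+\frac{\bar\lambda_k}N}+Yb_0\sqrt{\frac{\bar\lambda_k}N}\right].
\]
Minimizing over $k$ gives (\ref{eq:rhol}). On $\cP_r$, the same argument applies with $r^2/k$ in place of $\lambda_{k+1}$ and $r^2$ in place of $\bar\lambda_k$. For $k=\lceil(mb^2r^2/Y^2)^{1/3}\rceil$,
\[
\frac{Y^2k}m+\frac{Ybr}{\sqrt{km}}\le\frac{Y^2}m+2\left(\frac{Y^2br}m\right)^{2/3},
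\]
which gives (\ref{eq:rhor}).

\emph{Part (c).} Clipping does not change $f^*$, so $\hat R_2(f^*)=\hat R(f^*)$ almost surely. Apply Theorem \ref{thm:main} with $\eta=1/2$ and failure probability $\delta/2$. Choose $k,\gamma,\beta$ as in part (b), with $\tau L$ in place of $\tau$. Together with (\ref{eq:sc}), this gives
\[
R(\hat f)-R(f^*)+\|h\|_N^2\le\Delta(\hat f)-\Delta(f^*)\le\tfrac12\|h\|_N^2+K\rho_\delta.
\]
The first assertion follows. Since $R(\hat f)\ge R(f^*)$, we also get $\|h\|_N^2\le2K\rho_\delta$, and therefore $\Delta(\hat f)\le\Delta(f^*)+2K\rho_\delta$. The predictor $f^*$ is fixed, so Hoeffding's inequality gives $\Delta(f^*)\le4Y^2\sqrt{\ln(2/\delta)/(2N)}$ with probability at least $1-\delta/2$. This proves the second assertion.\hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Dividing the outputs, $b$ and $b_0$ by $Y$, we may assume $Y=1$. The lower bounds use Assouad's method \cite{Tsy09}.

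\begin{lema}\label{lem:assouad}
Let $n\ge1$ be an integer and $\lambda>0$. In every task, let $x$ be uniform on the points $\sqrt{n\lambda}\,e_1,\dots,\sqrt{n\lambda}\,e_n$ of $\R^n$, so that $C_t=\lambda I$. For every learning method, there are conditional distributions of $y\in\{-1,1\}$, with regression functions in $\cF$, under which the expected excess risk is at least
\[
\frac1{16}\max\left\{\min\Big\{1,\frac nm,\frac{b^2\lambda}{\min(n,T)}\Big\},\ \min\Big\{1,\frac nN,b_0^2\lambda\Big\}\right\}.
\]
\end{lema}

\begin{proof}
Let $\theta^2$ be one eighth of the first minimum. For signs $\epsilon_{jt}$, let the mean of $y$ at the $j$-th point in task $t$ be $\theta\epsilon_{jt}$. The regression functions are given by $w_0=0$ and $W_{jt}=\theta\epsilon_{jt}/\sqrt{n\lambda}$. They form an element of $\cF$, because
\[
\|W\|_*^2\le\min(n,T)\|W\|_F^2=\min(n,T)\,T\theta^2/\lambda\le b^2T.
\]
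The excess risk is thus the average over $(j,t)$ of $(\hat g_{jt}-\theta\epsilon_{jt})^2$, where $\hat g_{jt}$ is the prediction at the $j$-th point in task $t$.

Fix all signs except $\epsilon_{jt}$, and let $P_+$ and $P_-$ be the two distributions of the data. Since $\theta\le1/2$, their Kullback--Leibler divergence is
\[
\frac mn\,\theta\ln\frac{1+\theta}{1-\theta}\le\frac{3m\theta^2}n\le\frac38.
\]
By Pinsker's inequality, their total variation distance is less than $1/2$. As $(u-\theta)^2+(u+\theta)^2\ge2\theta^2$ for all $u$,
\[
\frac12\E_+(\hat g_{jt}-\theta)^2+\frac12\E_-(\hat g_{jt}+\theta)^2\ge\theta^2\int\min(dP_+,dP_-)\ge\frac{\theta^2}2.
\]
Averaging over the other signs and over $(j,t)$ proves the first bound.

For the second bound, let $\theta^2$ be one eighth of the second minimum. Use the same signs $\epsilon_j$ in all tasks, with $W=0$ and $(w_0)_j=\theta\epsilon_j/\sqrt{n\lambda}$. Then $\|w_0\|_2^2=\theta^2/\lambda\le b_0^2$. Changing one sign gives a divergence of at most $3N\theta^2/n\le3/8$, and the same argument applies.
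\end{proof}

\emph{Part (a).} Rescale the inputs so that $r=1$. The hypothesis $mb^2\ge1$ implies $1/m\le(b/m)^{2/3}$. The upper bound then follows from Theorem \ref{thm:fast}(b) and from $R(\hat f)\le4$.

For the lower bound, use Lemma \ref{lem:assouad} with $\lambda=1/n$, so that $\|x\|_2=1$. Consider
\[
n_1=\lfloor(mb^2)^{1/3}\rfloor,\qquad n_2=\lfloor b\sqrt{m/T}\rfloor,\qquad n_3=\lfloor b_0\sqrt N\rfloor.
\]
When these integers are positive, they satisfy
\[
\frac{b^2}{n_1^2}\ge\frac{n_1}m,\qquad\frac{b^2}{n_2T}\ge\frac{n_2}m,\qquad\frac{b_0^2}{n_3}\ge\frac{n_3}N.
\]
Since $\lfloor u\rfloor\ge u/2$ for $u\ge1$, the lemma gives the respective lower bounds
\[
\frac1{32}\min\{1,(b/m)^{2/3}\},\qquad\frac1{32}\min\{1,b/\sqrt N\},\qquad\frac1{32}\min\{1,b_0/\sqrt N\}.
\]
We always have $n_1\ge1$. If $n_2=0$, then $b/\sqrt N<1/m\le(b/m)^{2/3}$, so the second bound follows from the first. If $n_3=0$, then $b_0/\sqrt N<1/N\le1/m$, so the third bound follows from the first. The largest of the three bounds has the claimed order.

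\emph{Part (b).} Use Lemma \ref{lem:assouad} with $n=k_*$ and $\lambda=\lambda_{k_*}$. These distributions belong to $\cP_\lambda$, and $b^2\lambda_{k_*}/\min(k_*,T)\ge k_*/m$. This proves the lower bound.

The maximality of $k_*$ gives
\begin{equation}\label{eq:kstar}
mb^2\lambda_{k_*+1}<(k_*+1)\min(k_*+1,T).
\end{equation}
At $k=k_*$, the three terms of (\ref{eq:rhol}) are therefore at most $k_*/m$, $2k_*/m$ and $\sqrt\Gamma\,k_*/m$. The upper bound follows from Theorem \ref{thm:fast}(b) and from $R(\hat f)\le4$.

The first estimate of $\Gamma$ uses only $k_*\ge1$ and $\bar\lambda_{k_*}\le\bar\lambda_0$. For the second, (\ref{eq:kstar}) gives $mb^2\bar\lambda_{k_*}\le\Gamma_0k_*(k_*+1)T\le2\Gamma_0k_*^2T$.\hfill$\blacksquare$

\end{document}
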